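# Extremum Monte Carlo Filters in High Dimensions: Dimension-Free Stability for Hypercontractive States

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extremum Monte Carlo (XMC) method estimates a latent state by regressing it on a window of observations in simulated data. This paper shows that the window can be chosen independently of the state dimension. We assume that the state transitions satisfy the forward and reverse hypercontractive inequalities with parameter $\rho<1$, as do contractive nonlinear autoregressions with Gaussian noise in every dimension. The measurement equation is arbitrary, provided that its noise is independent and each observation carries at most $J$ nats of information about the state. The window filter then converges to the optimal filter in expected total variation, exponentially fast and uniformly in time, with constants that depend only on $\rho$ and $J$. For fixed $\rho$, the worst-case memory of the filter is of order $\exp\{\Theta(J)\}$. For finitely valued observations, we deduce a time-uniform polynomial rate for an XMC filter. Under a moment condition on the measurement density, a windowed particle filter attains the time-uniform rate $N^{-1/2}\log N$. Neither bound involves the state dimension.

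*Keywords:* Curse of dimensionality, Filter stability, Hypercontractivity, Mutual information, Simulation-based filtering.

## 1 Introduction

A state space model (SSM) relates observations $y_t$ to latent states $x_t$ through

$$y_t=m_t(x_t,\varepsilon_t^y),\qquad x_{t+1}=s_t(x_t,\varepsilon_t^x),\qquad t=1,2,\ldots \tag{1}$$

Filtering is the computation of the law of $x_t$ given $y_{1:t}$. The XMC method of Blasques, Koopman, and Moussa (2023) simulates $N$ paths from (1) and regresses an element of $x_t$ on the last $W$ observations. It needs no densities, and the regression does not become larger when states are added to the model. This makes it a natural candidate for large simulation models that are observed through a few series.

Whether this advantage is real depends on $W$. Blasques et al. prove that the XMC error stays bounded over time, and that it vanishes for samples of fixed length if the regression is consistent. They control the error from discarding old observations only for a linear model with a scalar state. A large nonlinear model might store old information in its many coordinates. The dimension would then return through the length of the window.

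The theory of filter stability does not exclude this. Exponential rates are known under mixing conditions on the transition density (Atar & Zeitouni, 1997; Del Moral & Guionnet, 2001) and under local versions of them (Kleptsyna & Veretennikov, 2008; Douc, Fort, Moulines, & Priouret, 2009; Douc & Moulines, 2012; Gerber & Whiteley, 2017). These rates rest on minorization constants, which typically deteriorate exponentially with the dimension. The general theorems of van Handel (2009) and Tong and van Handel (2014) give no rate.

The closest dimension-free results need special structure. Whiteley (2018) obtains Wasserstein contraction for linear Gaussian states and log-concave likelihoods. Rebeschini and van Handel (2015a) obtain local bounds for weakly interacting lattice models. Both allow the observations to grow with the state. In that regime, stability can fail altogether (Rebeschini & van Handel, 2015b). For a single Bayesian update, the cost of importance sampling is known to be governed by the information in the data (Bengtsson, Bickel, & Li, 2008; Agapiou et al., 2017; Chatterjee & Diaconis, 2018).

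We show that the same principle holds over an unbounded horizon. If the state transitions are hypercontractive and the mutual information $I(x_t;y_t)$ is at most $J$, the expected total variation error of the window filter is at most

$$C\exp\{-W e^{-C(1+J)}\},$$

where $C$ depends only on the hypercontractivity parameter. The likelihood may be multimodal, discontinuous, unbounded or zero on most of the state space. It may depend on all coordinates of the state. The exponential dependence on $J$ cannot be avoided.

The proof has two parts. Forward hypercontractivity shows that observations with bounded information cannot often confine the state to small sets. If the filter nevertheless failed to forget, the posterior would charge two families of paths that never meet. Reverse hypercontractivity shows that crossing between these families has a bounded entropy cost. As a crossing can be inserted at many times, the two families cannot both be likely. This last step adapts the entropy–energy argument against phase transitions in one dimension (see Simon & Sokal, 1981).

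Section 2 describes the filters and the assumptions. Section 3 states the results. Section 4 discusses examples and limitations, and Section 5 concludes. All proofs are in the appendix.

## 2 The model and the filters

### 2.1 Window filters

The states and observations take values in Polish spaces. In (1), the variables $x_1$, $\varepsilon_t^x$ and $\varepsilon_t^y$, $t\ge1$, are mutually independent. Stationarity is not assumed. Let $\pi_t$ be the law of $x_t$. The *optimal filter* and the *window filter* are

$$p_t=\mathrm{Law}(x_t\mid y_{1:t}),\qquad p_t^W=\mathrm{Law}(x_t\mid y_{\max(t-W+1,1):t}).$$

The signal of interest is a real function $\varphi(x_t)$, such as one coordinate. Its optimal estimate is $x_t^*=p_t(\varphi)$. An XMC filter with squared error loss estimates $p_t^W(\varphi)$. We analyze the following version.

**Algorithm 1** (Partition XMC filter).

1. **Simulate** $N$ independent paths from (1), independently of the data.
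2. **Fit.** Divide the range of each observation into at most $m$ cells, so that a window has at most $m^W$ cells. In each of these, average the simulated values of $\varphi(x_t)$. Use zero for an empty cell.
3. **Predict.** Let $\widehat x_t$ be the average in the cell of the observed window.

### 2.2 Assumptions

For a function of $x_t$, write $\|f\|_p=(\pi_t|f|^p)^{1/p}$, also when $p<1$. Relative entropy is denoted by $D(\cdot\|\cdot)$, and $\|\cdot\|_{TV}$ is the largest difference between the probabilities of an event.

**Assumption 1** (Hypercontractive states). *There is $\rho\in(0,1)$ such that, for all $t$ and all measurable $f,h\ge0$,*

$$\mathbb E[f(x_t)h(x_{t+1})]\le\|f\|_p\|h\|_q\quad\text{if } p,q>1,\ (p-1)(q-1)\ge\rho^2, \tag{2}$$

$$\mathbb E[f(x_t)h(x_{t+1})]\ge\|f\|_{1-\rho}\|h\|_{1-\rho}. \tag{3}$$

**Assumption 2** (Bounded information). *There is $J<\infty$ such that $I(x_t;y_t)\le J$ for all $t$.*

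Unlike a minorization condition, Assumption 1 is preserved with the same $\rho$ when independent chains are combined into a vector. It holds if $(x_t,x_{t+1})$ is Gaussian with all canonical correlations at most $\rho$ (Nelson, 1973; Borell, 1982). It also holds for a stationary reversible diffusion sampled at a fixed interval, with $\rho$ determined by that interval and the logarithmic Sobolev constant (Gross, 1975; Bakry, Gentil, & Ledoux, 2014, Sec. 5.2). The next result covers nonlinear dynamics with arbitrary interactions between the coordinates.

**Proposition 1** (Nonlinear autoregressions). *Let $x_{t+1}=a_t(x_t)+\varepsilon_t^x$ in Euclidean space of any dimension, with standard Gaussian noise and $\rho$-Lipschitz maps $a_t$, where $\rho\in(0,1)$. Let $x_1$ be fixed, or Gaussian with covariance at most $(1-\rho^2)^{-1}I$. Then Assumption 1 holds.*

*Proof.* See Appendix A.7. □

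Assumption 2 holds with $J=\log m$ whenever $y_t$ takes $m$ values. If $y_t=h(x_t)+\varepsilon_t^y$ with standard Gaussian noise, it holds with $J=\frac12\sup_t\operatorname{tr}\operatorname{Var}h(x_t)$, whatever the function $h$ and the length of $y_t$.

## 3 Stability and convergence

Throughout, $C$ and $c$ are positive constants that depend only on $\rho$. They may change between occurrences. We write

$$\tau=\exp\{C(1+J)\}.$$

**Theorem 1** (Dimension-free stability). *Under Assumptions 1 and 2, for all $W\ge1$,*

$$\sup_{t\ge1}\ \mathbb E\|p_t-p_t^W\|_{TV}\le Ce^{-W/\tau}.$$

*Proof.* See Appendix A.4. □

The bound concerns the law of the entire state vector. Thus a window of length $\tau\log(C/\epsilon)$ gives accuracy $\epsilon$ for all events, and for all models with the given $\rho$ and $J$. The transition law need not have a density, and the observations need not contain any noise.

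**Proposition 2** (The dependence on information is sharp). *For every $\rho\in(0,1)$ and all sufficiently large $J$, there is a stationary SSM with Gaussian states that satisfies Assumptions 1 and 2 and has the following property. For some $W\ge e^{cJ}$ and all $t\ge2W$,*

$$\mathbb E\|p_t-p_t^W\|_{TV}\ge1/32.$$

*Proof.* See Appendix A.7. □

For fixed $\rho$ and a fixed accuracy below $1/32$, the logarithm of the worst-case window is therefore of exact order $J$.

Theorem 1 averages over data from the model. The next result holds for a given data set, so the model may be misspecified. Suppose that $y_s$ has a conditional density $g_s(y\mid x)$ with $0<\pi_s(g_s(y_s\mid\cdot))<\infty$ at the data. Define the filters by Bayes' formula, and put

$$B_s=\frac{\|g_s(y_s\mid\cdot)\|_\infty}{\pi_s(g_s(y_s\mid\cdot))}.$$

**Theorem 2** (Stability for given data). *Let Assumption 1 hold, and let $1\le W\le t$. Suppose that $\sum_{s=t-k+1}^t\log B_s\le Jk$ for every $k$ with $W\le k\le t$. Then both filters are well defined, and*

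$$\|p_t-p_t^W\|_{TV}\le Ce^{-W/\tau}.$$

*Proof.* See Appendix A.4. □

We now turn to Algorithm 1. Its partitions have *resolution* $\Delta$ if, for each $t$, there is a rule for redrawing $y_t$ within its cell, using only the label of the cell, that changes the law of $(x_t,y_t)$ by at most $\Delta$ in total variation.

**Theorem 3** (Time-uniform XMC convergence). *Let Assumption 1 hold.*

*(a) Under Assumption 2, if $\sup_t\mathbb E\varphi(x_t)^2\le1$ and the partitions have resolution $\Delta$, then*

$$\sup_t\mathbb E|\widehat x_t-x_t^*|\le Ce^{-W/\tau}+2\sqrt{W\Delta}+\sqrt{3m^W/N}.$$

*(b) Suppose that $|\varphi|\le1$ and that each $y_t$ takes finitely many values, each with probability at least $b>0$. Use these values as cells and set $J=\log(1/b)$. Then, for every data sequence,*

$$\sup_t\mathbb E|\widehat x_t-x_t^*|\le Ce^{-W/\tau}+\sqrt{3b^{-3W/(1-\rho)}/N},$$

*where the expectation is over the simulations only.*

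*Proof.* See Appendix A.5. □

If the observations take $m\ge2$ values, then $\Delta=0$. Taking $W$ proportional to $\log N$ in (a) gives an error $O(N^{-\alpha})$, with exponent $\alpha>0$ and constant determined by $\rho$ and $m$. Part (b) gives a polynomial rate on every data sequence, with exponent determined by $\rho$ and $b$. Its limit is the filter of the assumed model.

The exponent $\alpha$ can be small. If the measurement density can be evaluated, Theorem 1 yields almost the usual Monte Carlo rate. At time $t$, draw $N$ particles from the marginal law of the state at the start of the window. Run the bootstrap filter with multinomial resampling (Gordon, Salmond, & Smith, 1993) through the window. Let $\widetilde x_t$ be the final weighted average of $\varphi$, or zero if all weights vanish at some step.

**Theorem 4** (Windowed particle filter). *Let Assumption 1 hold and let $|\varphi|\le1$. Suppose that $y_t$ has a conditional density $g_t(y\mid x)$ with respect to a probability measure $\bar\lambda_t$, and that*

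$$\psi_t(x)=\int g_t(y\mid x)^3\,\bar\lambda_t(dy)\quad\text{satisfies}\quad\sup_t\|\psi_t\|_{2/(1-\rho)}\le e^{2J}. \tag{4}$$

*Then, for $N\ge2$ and $W=\lceil\tau\log N\rceil$,*

$$\sup_t\mathbb E|\widetilde x_t-x_t^*|\le e^{C(1+J)}\frac{\log N}{\sqrt N}.$$

*Proof.* See Appendix A.6. □

Condition (4) holds with $J=\log m$ for observations with $m$ values. For $y_t=h(x_t)+\varepsilon_t^y$ with standard Gaussian noise, it holds with $J=\frac32\sup|h|^2$. Accuracy $\epsilon\le1/2$ thus requires at most $e^{C(1+J)}\epsilon^{-2}\log^3(1/\epsilon)$ simulated transitions per time point, given draws from the marginal laws. This number depends on neither the state dimension nor the length of the series.

## 4 Filter properties: illustrations and discussion

### 4.1 Continuous observations with intractable densities

Let $y_t\in\mathbb R^d$ have a conditional Lebesgue density $p(y\mid x_t)$. Suppose that $\mathbb E|y_t|$ and $\mathbb E\int|\nabla_yp(y\mid x_t)|\,dy$ are at most $\Lambda$. Divide $[-1/\omega,1/\omega]^d$ into cubes of side $\omega$, and add one cell for the complement. Markov's inequality and the $L^1$ Poincaré inequality on a cube give $\Delta=O(m^{-1/(2d)})$. Take $W$ of order $\frac12\sqrt{\log N}$ and $m$ of order $e^W$. Under Assumptions 1 and 2, Theorem 3(a) then gives the time-uniform rate $O(\exp\{-a\sqrt{\log N}\})$. All constants depend only on $\rho$, $J$, $d$ and $\Lambda$.

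This applies to the stochastic volatility model $y_t=\exp\{h(x_t)/2\}\varepsilon_t^y$ with stable noise, which is the empirical model of Blasques et al. when $h(x)=x$. Pass to the sign and the logarithm of $|y_t|$. Given the sign, $\log|\varepsilon_t^y|$ has finite variance and a density of bounded variation. Hence $J$ and $\Lambda$ are bounded in terms of the noise law and $\sup_t\mathbb E h(x_t)^2$. The log volatility $h$ may be any function of any number of factors that satisfy Assumption 1.

### 4.2 Missing data and smoothing

An observation that is missing at a prescribed time carries no information. Theorem 1 therefore holds with the same constants for every fixed pattern of missing data.

It also covers smoothing. By Lemma 1 in reverse time, the block $y_{t:T}$ is a single observation of $x_t$ with information at most $J/(1-\rho^2)$. Applying Theorem 1 once in each direction of time shows that the laws of $x_t$ given $y_{1:T}$ and given the observations within distance $W$ of $t$ differ by at most $Ce^{-W/\tau}$ in expected total variation.

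### 4.3 Limitations

The constant $C$ is not optimized and diverges as $\rho\to1$. The results are structural and are not a practical rule for choosing $W$. When $J$ grows with the dimension, so do the bounds, as Proposition 2 shows they must. We do not claim that the XMC rates are optimal, and Theorem 4 does not cover the particle filter run recursively from time one.

Unit roots and autoregressions in companion form are not covered uniformly in time by Assumption 1. Some restriction on the transitions is necessary, because ergodicity alone does not give stability for arbitrary measurements (Kaijser, 1975).

## 5 Conclusion

For hypercontractive states, the memory of the optimal filter is bounded in terms of the persistence of the states and the information in one observation. The worst-case dependence on that information is exponential, and the number of states plays no role. This justifies the use of a finite window in the XMC method for large nonlinear models of this class. It also gives simulation-based filters whose errors are uniform in both time and state dimension.

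## Appendix A Proofs

Assumption 1 is in force in A.1–A.6. We write $\mathsf P$ for the law of a stretch of $n\ge2$ states, relabeled $x_{1:n}$. For a path measure $\nu$, its marginals are $\nu_t$ and $\nu_{t,t+1}$. Put $Ph=\mathbb E[h(x_{t+1})\mid x_t]$ and $r=(1+\rho)/(1-\rho)$. By duality, (2) says that

$$\|Ph\|_b\le\|h\|_a\qquad\text{if }a,b>1,\quad b-1\le(a-1)/\rho^2. \tag{5}$$

The same holds for the adjoint $P^*$, which is the transition operator in reverse time.

We use the chain rule for a Markov measure $\nu$ whose two-time marginals have finite relative entropy:

$$D(\nu\|\mathsf P)=\sum_{t=1}^{n-1}D(\nu_{t,t+1}\|\mathsf P_{t,t+1})-\sum_{t=2}^{n-1}D(\nu_t\|\pi_t). \tag{6}$$

### A.1 Consequences of hypercontractivity

The following facts are known in related forms; see Chen, Dafnis, and Paouris (2015) for (i), Ahlswede and Gács (1976) for the contraction used in (ii), and Liu et al. (2018) for (iii).

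**Lemma 1.**

*(i) For $f_t\ge0$, $\ \mathbb E\prod_tf_t(x_t,y_t)\le\prod_t(\mathbb Ef_t(x_t,y_t)^r)^{1/r}$.*

*(ii) Under Assumption 2, $I(x_t;y_{1:t})\le J/(1-\rho^2)$.*

*(iii) Any probability measures $\alpha,\beta$ have a coupling $\chi$ with*

$$D(\chi\|\mathsf P_{t,t+1})\le\frac{D(\alpha\|\pi_t)+D(\beta\|\pi_{t+1})}{1-\rho}.$$

*Proof.* (i) By conditioning on the states and Jensen's inequality, we may assume that $f_t$ depends only on $x_t$. Put $h_n=f_n$ and $h_t=f_tPh_{t+1}$. Hölder's inequality and (5) give

$$\|h_t\|_{1+\rho}\le\|f_t\|_r\|Ph_{t+1}\|_{1+1/\rho}\le\|f_t\|_r\|h_{t+1}\|_{1+\rho}.$$

Iteration proves the claim.

(ii) For a bounded probability density $f$, differentiate $\|P^*f\|_{1+\epsilon/\rho^2}\le\|f\|_{1+\epsilon}$ at $\epsilon=0$. This shows that a transition multiplies relative entropy with respect to the marginal law by at most $\rho^2$. Truncation and lower semicontinuity remove the boundedness. Hence $I(x_t;y_{1:t-1})\le\rho^2I(x_{t-1};y_{1:t-1})$. Also $I(x_t;y_t\mid y_{1:t-1})\le I(x_t;y_t)\le J$. Add the two bounds and use induction.

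(iii) Write $R=\mathsf P_{t,t+1}$. The set of couplings is convex and weakly compact. Moreover, $D(\chi\|R)=\sup_\Phi\{\chi(\Phi)-\log R(e^\Phi)\}$ over bounded continuous $\Phi$. By the minimax theorem,

$$\min_\chi D(\chi\|R)=\sup_\Phi\{\min_\chi\chi(\Phi)-\log R(e^\Phi)\}.$$

By Kantorovich duality, the inner minimum is the supremum of $\alpha(f)+\beta(h)$ over bounded continuous $f,h$ with $f(x)+h(x')\le\Phi(x,x')$. For such functions and $p=1-\rho$, (3) gives

$$\log R(e^\Phi)\ge p^{-1}\{\log\pi_t(e^{pf})+\log\pi_{t+1}(e^{ph})\}.$$

Finally, $\alpha(pf)-\log\pi_t(e^{pf})\le D(\alpha\|\pi_t)$, and likewise for $\beta$. □

### A.2 The posterior is spread out

**Definition 1.** A probability measure $\mu$ on paths $x_{1:n}$ is *$(K,\epsilon)$-spread* if, for all measurable sets $A_t$ with $\pi_t(A_t)\le e^{-K}$,

$$\mu\big(\#\{t:x_t\in A_t\}\ge n/128\big)\le\epsilon.$$

**Lemma 2.** *Under Assumption 2, with probability at least $1-Ce^{-cn}$, the posterior $\mu_y=\mathrm{Law}(x_{1:n}\mid y_{1:n})$ is $(C(1+J),\,Ce^{-cn})$-spread.*

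*Proof.* Let $\lambda_t$ be the law of $y_t$, and let $\lambda=\bigotimes_t\lambda_t$. Let $G_t$ be the density of $(x_t,y_t)$ with respect to $\pi_t\otimes\lambda_t$. Then $\int G_t(x,y)\lambda_t(dy)=1$ for almost every $x$. The observations have density $Z(y)=\mathsf P(\prod_tG_t)$ with respect to $\lambda$, and $\mu_y=Z^{-1}\prod_tG_t\,\mathsf P$. Since $-u\log u\le1/e$, we have $\mathbb E\log^+G_t\le j:=1+J$.

Put $\delta=1/128$ and $\kappa=2\log(1/\rho)$. Let $d$ be the least integer with $\rho^{-2d}\ge21$, and set

$$\eta=\frac{\delta}{2(d+1)(1+2/\kappa)},\qquad M=\frac{20}{\eta},\qquad K=\frac{32(d+1)(M+8)j}{\delta}.$$

We may assume $n\ge4d/\delta$, as smaller $n$ are covered by enlarging $C$.

*Step 1: large likelihood values are sparse.* Let the *level* $\ell_t$ be the least integer $\ell\ge0$ with $\log G_t(x_t,y_t)\le Mje^\ell$. For $k\ge1$, Markov's inequality gives $\mathbb P(\ell_t\ge k)\le e^{1-k}/M$. Thus $\mathbb Ee^{\ell_t/2}\le1+5/M$. By Lemma 1(i),

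$$\mathbb P\Big(\sum_t\ell_t>\eta n\Big)\le\exp\Big\{-\frac{\eta n}{2r}+\frac{5n}{Mr}\Big\}=e^{-\eta n/(4r)}.$$

Hence $\mu_y(\sum_t\ell_t>\eta n)\le e^{-\eta n/(8r)}$, except on a set of observations of probability at most $e^{-\eta n/(8r)}$.

*Step 2: selecting times.* Fix a deterministic level sequence with $\sum_t\ell_t\le\eta n$. There are at most $4^n$ of them. Put $H_t=G_t1\{\log G_t\le Mje^{\ell_t}\}$.

Call $t$ *clear* if $\ell_u\le\kappa|u-t|$ for all $u$. In particular, $\ell_t=0$ at a clear time. At most $(1+2/\kappa)\eta n$ times are not clear. Call $s$ *usable* if $s+d\le n$ and all of $s,\ldots,s+d$ are clear. At most $\delta n/2+d\le3\delta n/4$ times are not usable.

Any set of at least $\delta n$ times therefore contains usable times $s_1<\cdots<s_k$ with

$$s_{i+1}-s_i>d,\qquad k\ge\frac{\delta n}{4(d+1)}.$$

Fix such a selection. There are at most $2^n$ choices.

*Step 3: a bound for one interval.* For $I=[a,b]$, let $U_I=\prod_{t\in I}H_t$. With $y$ fixed, let $\beta_I=\mathsf P(U_I\mid x_a)$ and $\alpha_I=\mathsf P(U_I\mid x_b)$. We claim that

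$$\int\|\beta_I\|_2\,d\lambda\le e^{Mj|I|}\quad\text{if }a\text{ is clear}. \tag{7}$$

Set $\epsilon_t=\min_{t\le u\le b}e^{-\ell_u}\rho^{-2(u-t)}$. Then $\epsilon_a=1$, $\epsilon_t\le e^{-\ell_t}$ and $\epsilon_t\le\epsilon_{t+1}/\rho^2$. For $F\ge0$ not depending on $y_t$, Jensen's inequality and $H_t^{\epsilon_t}\le e^{Mj}$ give

$$\int\|H_tF\|_{1+\epsilon_t}\,d\lambda_t\le\Big(e^{Mj}\iint G_tF^{1+\epsilon_t}\,d\lambda_t\,d\pi_t\Big)^{1/(1+\epsilon_t)}\le e^{Mj}\|F\|_{1+\epsilon_t}.$$

Take $F=1$ at $t=b$, and $F=P\beta_{[t+1,b]}$ for $t<b$. In the latter case, (5) gives $\|F\|_{1+\epsilon_t}\le\|\beta_{[t+1,b]}\|_{1+\epsilon_{t+1}}$. Backward induction proves (7). By time reversal, the same bound holds for $\alpha_I$ if $b$ is clear.

Two applications of the Cauchy–Schwarz inequality give, for $f,h\ge0$,

$$\mathsf P\big(f(x_a)U_Ih(x_b)\big)\le\pi_a(f^2\beta_I)^{1/2}\pi_b(h^2\alpha_I)^{1/2}\le\|f\|_4\|h\|_4\,w_I,$$

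where $w_I=(\|\alpha_I\|_2\|\beta_I\|_2)^{1/2}$. Thus $h\mapsto\mathsf P(U_Ih(x_b)\mid x_a)$ maps $L^4$ to $L^{4/3}$ with norm at most $w_I$.

*Step 4: joining the intervals.* Consider the disjoint intervals

$$I_0=[1,s_1],\qquad I_i=[s_i+d,s_{i+1}]\ \ (0<i<k),\qquad I_k=[s_k+d,n].$$

For the two outer intervals, redefine $w_{I_0}=\|\alpha_{I_0}\|_2$ and $w_{I_k}=\|\beta_{I_k}\|_2$. By (7) and Cauchy–Schwarz, $\int w_{I_i}\,d\lambda\le e^{Mj|I_i|}$ for every $i$.

The $k(d-1)$ remaining times are clear, so $H_t\le e^{Mj}$ there. By (5), $d$ transitions map $L^{4/3}$ to $L^8$ with norm at most one. Multiplication by $1_{A_s}$ maps $L^8$ to $L^4$ with norm at most $e^{-K/8}$. Composing these maps from right to left gives

$$\mathsf P\Big(\prod_tH_t\prod_{i=1}^k1_{A_{s_i}}(x_{s_i})\Big)\le e^{-Kk/8}q(y),\qquad q=e^{Mjk(d-1)}\prod_{i=0}^kw_{I_i}. \tag{8}$$

The function $q$ does not depend on the sets $A_t$. Its factors involve disjoint groups of observations, so $\int q\,d\lambda\le e^{Mjn}$. Since $y$ has density $Z$,

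$$\mathbb P\big(q(y)>e^{(Mj+4)n}Z(y)\big)\le e^{-4n}.$$

With probability at least $1-8^ne^{-4n}\ge1-e^{-n}$, this event occurs for none of the level sequences and selections. For such $y$, sum (8) over all of them. This gives, simultaneously for all admissible sets $A_t$,

$$\mu_y\Big(\sum_t\ell_t\le\eta n,\ \#\{t:x_t\in A_t\}\ge\delta n\Big)\le8^ne^{(Mj+4)n-(M+8)jn}\le e^{-n}.$$

Together with Step 1, this proves the lemma. □

### A.3 A spread posterior forgets

A probability measure $\mu$ has *product form* if $\mu=\prod_tF_t(x_t)\,\mathsf P$ for some measurable $F_t\ge0$. For $K\ge0$, put

$$L=\frac{2(K+1)}{1-\rho},\qquad\theta=e^{-L-2}.$$

**Lemma 3.** *Let $\mu$ have product form and be $(K,\epsilon)$-spread. For each $t$, let $S_t^+$ and $S_t^-$ be disjoint sets. Then $a^\pm=\mu(x_t\in S_t^\pm\text{ for all }t)$ satisfy*

$$\min(a^+,a^-)\le128\epsilon+e^{-\theta n/4}.$$

*Proof.* By monotone convergence, we may assume that each $F_t$ is bounded above and away from zero on $S_t^+\cup S_t^-$. We may also assume $a^\pm>128\epsilon$. Let $\nu^\pm$ be $\mu$ conditioned to stay in the sets $S_t^\pm$. The mixture $\bar\nu=\frac12(\nu^++\nu^-)$ is Markov, because the current state determines the sign. It has a bounded density with respect to $\mathsf P$, and

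$$D(\bar\nu\|\mu)\le-\tfrac12\log(a^+a^-). \tag{9}$$

*Step 1: many times are regular.* The set $A_t^\pm=\{d\nu_t^\pm/d\pi_t>e^K\}$ has $\pi_t$-measure at most $e^{-K}$. Since $\mu$ is spread,

$$\sum_t\nu_t^\pm(A_t^\pm)\le\frac n{128}+\frac{n\epsilon}{a^\pm}\le\frac n{64}.$$

Call $t$ regular if $\nu_t^\pm(A_t^\pm)\le1/4$ for both signs. At most $n/8$ times are not regular. So at least $n-1-n/4\ge n/4$ pairs $(t,t+1)$ consist of regular times.

*Step 2: inserting crossings.* Fix such a pair. The set $E^\pm=(A_t^\pm)^c\times(A_{t+1}^\pm)^c$ has $\nu_{t,t+1}^\pm$-probability at least $1/2$. Let $\sigma^\pm=\nu_{t,t+1}^\pm(\cdot\mid E^\pm)$. Its marginals have densities at most $2e^K$, hence relative entropies at most $K+1$.

By Lemma 1(iii), there is a coupling $\chi^\pm$ of the first marginal of $\sigma^\pm$ and the second marginal of $\sigma^\mp$ with $D(\chi^\pm\|\mathsf P_{t,t+1})\le L$. Define

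$$\nu'_{t,t+1}=\tfrac12\sum_\pm\big(\nu_{t,t+1}^\pm-\theta\sigma^\pm+\theta\chi^\pm\big).$$

As $\theta\le1/2$, this is a probability measure. Its marginals are $\bar\nu_t$ and $\bar\nu_{t+1}$.

For a finite measure $\xi=f\,\mathsf P_{t,t+1}$, write $\mathcal H(\xi)=\int f\log f\,d\mathsf P_{t,t+1}$. Then

$$\mathcal H(\theta\chi^\pm)\le\theta(L+\log\theta).$$

Subtracting $\theta\sigma^\pm$ multiplies the density $f$ of $\nu^\pm_{t,t+1}$ on $E^\pm$ by $1-v$, where $v\le2\theta$. Therefore

$$\mathcal H(\nu_{t,t+1}^\pm-\theta\sigma^\pm)-\mathcal H(\nu_{t,t+1}^\pm)\le-v\int_{E^\pm}f\log f\,d\mathsf P_{t,t+1}\le v/e\le\theta.$$

The four measures $\nu^\pm_{t,t+1}-\theta\sigma^\pm$ and $\theta\chi^\pm$ live on the four disjoint rectangles formed from $S_t^\pm$ and $S_{t+1}^\pm$. Their entropies add. The terms produced by the factor $\frac12$ cancel, because total mass is unchanged. Hence

$$D(\nu'_{t,t+1}\|\mathsf P_{t,t+1})-D(\bar\nu_{t,t+1}\|\mathsf P_{t,t+1})\le\theta(1+L+\log\theta)=-\theta. \tag{10}$$

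*Step 3: comparing entropies.* For all other pairs, put $\nu'_{t,t+1}=\bar\nu_{t,t+1}$. These two-time marginals are consistent and define a Markov measure $\nu'$ with the same one-time marginals as $\bar\nu$. For both measures,

$$D(\nu\|\mu)=D(\nu\|\mathsf P)-\sum_t\bar\nu_t(\log F_t),$$

and all terms are finite. By (6), (9) and (10),

$$0\le D(\nu'\|\mu)\le-\tfrac12\log(a^+a^-)-\theta n/4.$$

Thus $\min(a^+,a^-)\le\sqrt{a^+a^-}\le e^{-\theta n/4}$. □

**Lemma 4.** *Let $\mu'$ and $\mu''$ be $(K,\epsilon)$-spread measures of product form with the same factors $F_2,\ldots,F_n$. Then*

$$\|\mu'_n-\mu''_n\|_{TV}\le256\epsilon+2e^{-\theta n/4}.$$

*Proof.* The two measures are Markov with common transition kernels

$$Q_t(x,dx')\propto P(x,dx')\,\mathsf P(F_{t+1}\cdots F_n\mid x_{t+1}=x').$$

Thus $u_t=\mu'_t-\mu''_t$ satisfies $u_{t+1}=u_tQ_t$. Let $S_t^\pm$ be a Hahn decomposition for $u_t$, with positive and negative parts $u_t^\pm$. Then $u_{t+1}^\pm\le1_{S_{t+1}^\pm}(u_t^\pm Q_t)$. Also $u_1^+\le1_{S_1^+}\mu'_1$ and $u_1^-\le1_{S_1^-}\mu''_1$. Both $u_n^+$ and $u_n^-$ have mass $\|\mu'_n-\mu''_n\|_{TV}$. Iterating gives

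$$\|\mu'_n-\mu''_n\|_{TV}\le\min\big\{\mu'(x_t\in S_t^+\ \forall t),\ \mu''(x_t\in S_t^-\ \forall t)\big\}.$$

The average $\mu=\frac12(\mu'+\mu'')$ has product form and is $(K,\epsilon)$-spread. Since $\mu',\mu''\le2\mu$, Lemma 3 completes the proof. □

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* There is nothing to prove if $t\le W$. Otherwise, put $u=t-W$ and consider the $n=W+1$ states $x_{u:t}$. Let $\mu'$ be their law given $y_{1:t}$, and $\mu''$ their law given $y_{u+1:t}$.

For $\mu'$, regard $y_{1:u}$ as a single observation of $x_u$. For $\mu''$, take that observation to be constant. By Lemma 1(ii), both models satisfy Assumption 2 with $J/(1-\rho^2)$ in place of $J$. By Lemma 2, both posteriors are $(C(1+J),Ce^{-cn})$-spread with probability at least $1-Ce^{-cn}$.

They have product form and differ only in the first factor, which absorbs the normalizing constant. Their last marginals are $p_t$ and $p_t^W$. Lemma 4 gives

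$$\mathbb E\|p_t-p_t^W\|_{TV}\le Ce^{-cn}+2\exp\{-ne^{-C(1+J)}\}.$$

This proves the theorem. □

*Proof of Theorem 2.* Normalize the likelihoods to functions $G_s$ with $\pi_s(G_s)=1$ and $G_s\le B_s$. Put $\nu_s=G_s\pi_s$, so that $0\le\nu_s(\log G_s)=D(\nu_s\|\pi_s)\le\log B_s$. Join consecutive $\nu_s$ by the couplings of Lemma 1(iii) to obtain a Markov measure $\nu$. Jensen's inequality and (6) give, on any stretch of times,

$$\log\mathsf P\Big(\prod_sG_s\Big)\ge\sum_s\nu_s(\log G_s)-D(\nu\|\mathsf P)\ge-\frac2{1-\rho}\sum_s\log B_s. \tag{11}$$

For a single time, (11) is trivial. In particular, the filters are well defined.

Fix $k$ with $W\le k<t$, and consider the last $n=k+1$ states. Let $\mu'$ and $\mu''$ be their posteriors given the last $k+1$ and the last $k$ observations. By (11), both have density at most $e^{3Jn/(1-\rho)}$ with respect to $\mathsf P$. If $\pi_s(A_s)\le e^{-K}$ for all $s$, Lemma 1(i) and a union bound give

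$$\mathsf P\big(\#\{s:x_s\in A_s\}\ge n/128\big)\le2^ne^{-Kn/(128r)}.$$

Both posteriors are therefore $(C(1+J),e^{-n})$-spread. Lemma 4 gives $\|p_t^{k+1}-p_t^k\|_{TV}\le258e^{-k/\tau}$. Summing over $k\ge W$ yields the bound $258(1+\tau)e^{-W/\tau}$.

Total variation is at most one, so this bound may be raised to the power $1/(1+\log(1+\tau))$. Enlarging $C$ gives the stated form. □

### A.5 Proof of Theorem 3

Write $z=\varphi(x_t)$. Let $Y$ be the window of observations and $\bar Y$ its cell. For a cell $v$, let $P_v$ be its probability, and let $m_v$ and $\sigma_v^2$ be the conditional mean and variance of $z$. Its simulated count $N_v$ is binomial, so

$$\mathbb E[N_v^{-1}1\{N_v>0\}]\le\frac2{NP_v},\qquad\mathbb P(N_v=0)\le(NP_v)^{-1/2}.$$

The fitted value $\widehat m_v$ therefore satisfies

$$\mathbb E|\widehat m_v-m_v|\le\frac{\sqrt2\sigma_v+|m_v|}{\sqrt{NP_v}}\le\Big(\frac{3\,\mathbb E[z^2\mid\bar Y=v]}{NP_v}\Big)^{1/2}. \tag{12}$$

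*(a)* There are three errors. First, Cauchy–Schwarz gives

$$\mathbb E|p_t(\varphi)-p_t^W(\varphi)|\le2(\mathbb Ez^2)^{1/2}\big(\mathbb E\|p_t-p_t^W\|_{TV}\big)^{1/2}.$$

Theorem 1 bounds this by $Ce^{-W/\tau}$, after enlarging $C$.

Second, let $Y'$ be obtained by independently redrawing each observation within its cell. The observations are independent given the states, so the laws of $(z,Y)$ and $(z,Y')$ differ by at most $W\Delta$. Let $s(Y)$ be the sign of $\mathbb E[z\mid Y]-m_{\bar Y}$. Then

$$\mathbb E|\mathbb E[z\mid Y]-m_{\bar Y}|=\mathbb E[(z-m_{\bar Y})s(Y)],\qquad\mathbb E[(z-m_{\bar Y})s(Y')]=0.$$

Under both laws, $z-m_{\bar Y}$ has second moment at most one. Cauchy–Schwarz bounds the difference of these expectations by $2\sqrt{W\Delta}$.

Third, multiply (12) by $P_v$ and sum over the at most $m^W$ cells. Cauchy–Schwarz gives $\sqrt{3m^W/N}$.

*(b)* Here $B_s\le1/b$ for all data, so Theorem 2 bounds the truncation error. By (11), every cell has probability at least $b^{W}b^{2W/(1-\rho)}\ge b^{3W/(1-\rho)}$. Now apply (12). □

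### A.6 Proof of Theorem 4

By Jensen's inequality, $I(x_t;y_t)\le\mathbb E\log g_t(y_t\mid x_t)\le\frac12\log\pi_t(\psi_t)\le J$. So Theorem 1 applies.

Relabel the window as $1,\ldots,n$, where $n\le W$, and abbreviate $g_s=g_s(y_s\mid\cdot)$. Define

$$\alpha_1=1,\quad\alpha_{s+1}=P^*(g_s\alpha_s),\qquad\beta_n=g_n,\quad\beta_s=g_sP\beta_{s+1}.$$

The density of the window with respect to $\bar\lambda=\bigotimes_s\bar\lambda_s$ is $Z=\pi_1(\beta_1)$.

*Step 1: bounds on $\alpha_s$ and $\beta_s$.* By Jensen's and Hölder's inequalities and (4),

$$\int\|g_sF\|_3\,d\bar\lambda_s\le\pi_s(\psi_sF^3)^{1/3}\le e^{2J/3}\|F\|_{6/(1+\rho)}.$$

Since $\rho^2(5-\rho)/(1+\rho)\le2\rho$, (5) and interpolation give

$$\|P\beta_{s+1}\|_{6/(1+\rho)}\le\|\beta_{s+1}\|_{1+2\rho}\le\|\beta_{s+1}\|_1^{1-a}\|\beta_{s+1}\|_3^a,\qquad a=\frac{3\rho}{1+2\rho}<1.$$

Now $\int\|\beta_{s+1}\|_1\,d\bar\lambda=1$. Hence $b_s=\int\|\beta_s\|_3\,d\bar\lambda$ satisfies $b_s\le e^{2J/3}b_{s+1}^a$ and $b_n\le e^{2J/3}$. It follows that $b_s\le e^{CJ}$. The same argument in reverse time gives $\int\|\alpha_s\|_3\,d\bar\lambda\le e^{CJ}$.

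*Step 2: the particle error.* We use the standard martingale decomposition (Del Moral, 2004), with $y$ fixed. Let $\widehat Z_s$ be the product of the average weights before time $s$. Let $\widehat\gamma_s$ be $\widehat Z_s$ times the empirical measure of the particles at time $s$. Given the past, these particles are independent with a common law $\Phi_s$, and

$$\widehat Z_s\Phi_s(f)=\widehat\gamma_{s-1}(g_{s-1}Pf).$$

By induction, $\mathbb E\widehat\gamma_s(f)=\pi_s(\alpha_sf)$.

For $|f|\le1$, define $\beta_s^f$ like $\beta_s$, starting from $\beta^f_n=g_nf$. Then $|\beta_s^f|\le\beta_s$, and $\widehat\gamma_s(\beta_s^f)$ is a martingale with mean $Zp_t^W(f)$. The expected absolute value of its $s$th increment is at most

$$N^{-1/2}\,\mathbb E\big[\widehat Z_s\Phi_s(\beta_s^2)^{1/2}\big]\le N^{-1/2}\big\{\pi_s(\alpha_s)\,\pi_s(\alpha_s\beta_s^2)\big\}^{1/2}\le N^{-1/2}\|\alpha_s\|_3\|\beta_s\|_3.$$

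With $\bar\varphi=\varphi-p_t^W(\varphi)$, we have

$$Z\,|\widetilde x_t-p_t^W(\varphi)|\le|\widehat\gamma_n(g_n\bar\varphi)|+2|\widehat\gamma_n(g_n)-Z|.$$

Take expectations over the particles and integrate against $\bar\lambda$. The functions $\alpha_s$ and $\beta_s$ depend on disjoint groups of observations. Step 1 therefore gives

$$\mathbb E|\widetilde x_t-p_t^W(\varphi)|\le4We^{CJ}N^{-1/2}.$$

By Theorem 1, the truncation error for $W=\lceil\tau\log N\rceil$ is at most $C/N$. □

### A.7 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We use the argument of Gross (1975) along the heat flow; compare Vempala and Wibisono (2019). A law has logarithmic Sobolev constant $v$ if $\operatorname{Ent}(f^2)\le2v\,\mathbb E|\nabla f|^2$ for smooth $f$. Such constants add under independent sums, and a $\rho$-Lipschitz map multiplies them by at most $\rho^2$. By induction, $x_t$ has constant $1/(1-\rho^2)$. So $X=a_t(x_t)$ has constant $v=\rho^2/(1-\rho^2)$.

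Let $B$ be an independent Brownian motion. Then $X+B_s$ has constant $v+s$. Take $h$ smooth, bounded with bounded derivatives, and bounded away from zero. Put $h_s(x)=\mathbb Eh(x+B_{1-s})$. For $q_1\ne1$, define

$$q(s)=1+(q_1-1)\frac{v+1}{v+s},\qquad\phi(s)=\frac1{q(s)}\log\mathbb E\,h_s(X+B_s)^{q(s)}.$$

The function $\phi$ extends continuously through a zero of $q$. Elsewhere, Itô's formula gives

$$\phi'=\frac{q-1}{\mathbb Eh_s^q}\Big\{\frac12\mathbb E\big[h_s^{q-2}|\nabla h_s|^2\big]-\frac{\operatorname{Ent}(h_s^q)}{q^2(v+s)}\Big\},$$

with all functions evaluated at $X+B_s$. The term in braces is nonnegative by the logarithmic Sobolev inequality. Also $q(0)-1=(q_1-1)/\rho^2$.

For $q_1>1$, we obtain $\|Ph\|_{q(0)}\le\|h\|_{q_1}$, and Hölder's inequality gives (2). For $q_1=1-\rho$, we obtain $\|Ph\|_{1-1/\rho}\ge\|h\|_{1-\rho}$, and the reverse Hölder inequality gives (3). General $h\ge0$ follow by bounded almost everywhere approximation and monotone limits. □

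*Proof of Proposition 2.* The example uses a hidden sign symmetry, as do those of Rebeschini and van Handel (2015b). Let $k=\lfloor J/\log2\rfloor$. Let $x_t$ consist of $k$ independent stationary Gaussian AR(1) processes with mean zero and coefficient $\rho$. Assumption 1 holds.

Let $s_t\in\{-1,1\}^k$ be the vector of signs of $x_t$, and put

$$\zeta=\frac2\pi\arcsin\rho,\qquad W=\lfloor e^{k\zeta^2/2}/8\rfloor.$$

For large $J$, we have $W\ge\max(2,e^{cJ})$. Independently at each time, $y_t$ reveals $s_t$ with probability $1/W$. Otherwise, it reports the unordered pair $\{s_t,-s_t\}$. Then $I(x_t;y_t)\le k\log2\le J$.

Let $E$ be the event that there is no revelation in the last $W$ periods and at least one in the preceding $W$ periods. It is independent of the states, and $\mathbb P(E)\ge\frac14(1-e^{-1})\ge\frac18$.

On $E$, construct $\widehat s_t$ from $y_{1:t}$ as follows. Start from the last revealed vector. At each later time, choose a member of the reported pair whose inner product with the previous choice is largest. The coordinates of $s_u$ and $s_{u-1}$ have products that are independent with mean $\zeta$. Hoeffding's inequality gives

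$$\mathbb P(\widehat s_t\ne s_t\mid E)\le2We^{-k\zeta^2/2}\le\tfrac14.$$

Thus $p_t$ assigns the orthant $\widehat s_t$ a probability of at least $3/4$ on average over $E$. On $E$, the window filter is invariant under $x\mapsto-x$, so it assigns that orthant a probability of at most $1/2$. Hence $\mathbb E\|p_t-p_t^W\|_{TV}\ge\frac18\cdot\frac14$. □
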